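# A short existence proof for the matrix-restricted total least-squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *matrix-restricted total least-squares* (MRTLS) problem treats systems $Ax\approx b$ in which $b$ is noisy and the error in $A$ has the form $DEC$, with only $E$ unknown. Beck [Signal Process. 87 (2007) 2303–2312] proved that the minimum is attained when $DD^T$ is a projection, two null spaces intersect trivially, and two generalized eigenvalues satisfy a strict inequality. We give a short proof of this theorem by eliminating $x$ instead of $E$. The smaller eigenvalue confines $E$ to a ball, and the larger one keeps the perturbed matrix of full column rank on that ball. What remains is to minimize a continuous function over a compact set. Under the corresponding null space and eigenvalue assumptions, the same argument covers every nonzero $D$.

*Keywords:* Structured total least squares; Attainment of the minimum; Generalized eigenvalues; Variable projection

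## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be noisy data. The total least-squares (TLS) method [1,2] looks for the smallest correction of $(A,b)$ that makes $Ax=b$ solvable. In the restricted TLS problem [3], the correction of the whole matrix $(A,b)$ has a prescribed left and right factor. Beck [4] imposed such factors on the correction of $A$ alone, which leads to

$$\text{(MRTLS):}\quad \min_{E,w,x}\{\|E\|^2+\|w\|^2:(A+DEC)x=b+w\},\tag{1.1}$$

where $D\in\mathbb R^{m\times p}$ and $C\in\mathbb R^{l\times n}$ are given. When $DD^T$ is a projection, eliminating $E$ and $w$ gives a problem of the form

$$\min_{x\in\mathbb R^n}\left\{f(x)\equiv\frac{\|Fx-g\|^2}{1+\|Cx\|^2}+\|Px-q\|^2\right\}.\tag{1.2}$$

The function $f$ need not have a minimizer. The existence theorem of [4, Theorem 3.1], restated below as Theorem 3.1, provides one under a null space assumption and an eigenvalue condition.

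The earlier arguments that we know of all control the behavior of $f$ for large $x$. The proof in [4] assumes nonattainment, extracts a limiting direction from an unbounded minimizing sequence, and computes a limit along it. A second argument by contradiction compares the infimum with a homogenized problem. The special case $C=I$, $q=0$ is the Tikhonov-regularized TLS problem, for which the theorem is due to Beck and Ben-Tal [5]. Nguyen and Nguyen [6, Lemma 2 and Theorem 3] recently treated this case by simultaneous diagonalization, again followed by a limit along an unbounded sequence. For the same case, [5] and Xia, Wang and Yang [7, Theorem 7] bound the norm of optimal solutions. Their estimates hold on a whole level set, so they can also be read as an existence proof. The derivation in [7] splits $x$ along the null space of the penalty and estimates the cross terms.

Our proof needs no sequence, no splitting and no bound on $x$. We put $E$ back into (1.2) and eliminate $x$ by ordinary least squares. Compactness is then immediate, because $\|E\|^2$ is a term of the objective.

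The individual ingredients are known. Lemma 2.1 is the classical identity behind the fractional form of TLS; see [1], [4, Lemma 2.1] and, for the regularized problem, [8, Theorem 4.6]. The bound in Step 1 of the proof goes back to [5], and we obtain it as in [6, proof of Theorem 3]. Step 2 is a restricted version of the familiar fact that a perturbation smaller than $\sigma_{\min}(A)$ preserves full column rank. Eliminating the linear variables is the variable projection idea of Golub and Pereyra [9]. Our contribution is to combine these into a proof of the theorem, which we have not seen done elsewhere.

Section 2 restores the variable $E$, and Section 3 proves the theorem. Section 4, which is not needed for that proof, removes the assumption that $DD^T$ is a projection.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $\|Ec\|\le\|E\|\,\|c\|$. A semicolon stacks blocks vertically. For $X$ symmetric and $Y$ positive definite,

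$$\lambda_{\min}(X,Y)=\min_{z\ne0}\frac{z^TXz}{z^TYz}.$$

This minimum is attained at a generalized eigenvector. For matrices of order zero it is taken to be $+\infty$.

## 2. Restoring the perturbation matrix

The fraction in (1.2) is itself the value of a least-squares problem.

**Lemma 2.1.** *For all $r\in\mathbb R^k$ and $c\in\mathbb R^l$,*

$$\min_{E\in\mathbb R^{k\times l}}\{\|E\|^2+\|r+Ec\|^2\}=\frac{\|r\|^2}{1+\|c\|^2},$$

*and the minimum is attained.*

**Proof.** The problem separates over the rows of $E$. For row $i$ it asks for the squared distance from the origin to the hyperplane $\{(e;w):w-c^Te=r_i\}$, which is $r_i^2/(1+\|c\|^2)$. □

Taking $r=Fx-g$ and $c=Cx$ gives

$$f(x)=\min_E\Phi(E,x),\qquad \Phi(E,x)=\|E\|^2+\left\|A_Ex-\begin{pmatrix}g\\ q\end{pmatrix}\right\|^2,\qquad A_E=\begin{pmatrix}F+EC\\ P\end{pmatrix}.\tag{2.1}$$

Hence, if $(E^*,x^*)$ minimizes $\Phi$, then $x^*$ minimizes $f$.

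## 3. Existence of a minimizer in the projection case

**Theorem 3.1** (Beck [4]). *Let $F\in\mathbb R^{k\times n}$, $P\in\mathbb R^{(m-k)\times n}$, $C\in\mathbb R^{l\times n}$, $g\in\mathbb R^k$ and $q\in\mathbb R^{m-k}$, with $\mathrm{Null}(C)\cap\mathrm{Null}(P)=\{0\}$. Let the columns of $N$ be an orthonormal basis of $\mathrm{Null}(P)$, and let $x_0$ be any minimizer of $\|Px-q\|$. Put*

$$M_1=\begin{pmatrix}N^TF^TFN&N^TF^T(Fx_0-g)\\ (Fx_0-g)^TFN&\|Fx_0-g\|^2\end{pmatrix},\qquad 
M_2=\begin{pmatrix}N^TC^TCN&N^TC^TCx_0\\ x_0^TC^TCN&1+\|Cx_0\|^2\end{pmatrix}.$$

*If*

$$\lambda\equiv\lambda_{\min}(M_1,M_2)\;<\;\mu\equiv\lambda_{\min}(N^TF^TFN,\,N^TC^TCN),\tag{3.1}$$

*then the minimum in (1.2) is attained.*

**Remark 3.1.** The quadratic form of $M_2$ at $(v;t)$ is $t^2+\|C(Nv+tx_0)\|^2$. It vanishes only if $t=0$ and $Nv\in\mathrm{Null}(C)$, which forces $v=0$. Thus $M_2$ and its leading block are positive definite, and both sides of (3.1) are well defined. We have corrected a misprinted transpose in the off-diagonal blocks of $M_1$ in [4].

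**Proof of Theorem 3.1.** By (2.1), it suffices to show that $\Phi$ has a minimizer. Let $\rho=\|Px_0-q\|^2$ and $\mathcal B=\{E:\|E\|^2\le\lambda\}$.

*Step 1: only $E\in\mathcal B$ matters.* By definition, $\lambda$ is the minimum of

$$\frac{\|FNv+t(Fx_0-g)\|^2}{t^2+\|C(Nv+tx_0)\|^2}$$

over $(v;t)\neq0$, and $\mu$ is its minimum subject to $t=0$. Since $\lambda<\mu$, a minimizer has $t\ne0$, and we scale it so that $t=1$. Then $x_1=x_0+Nv$ satisfies $f(x_1)=\lambda+\rho$, so $\Phi$ takes the value $\lambda+\rho$. For $E\notin\mathcal B$ we have $\Phi(E,x)\ge\|E\|^2+\rho>\lambda+\rho$. It is therefore enough to minimize $\Phi$ over $\mathcal B\times\mathbb R^n$.

*Step 2: $A_E$ has full column rank for $E\in\mathcal B$.* If $x\neq0$ and $Px=0$, then $Cx\ne0$, and

$$\|ECx\|^2\le\lambda\|Cx\|^2<\mu\|Cx\|^2\le\|Fx\|^2.$$

Hence $(F+EC)x\ne0$.

*Step 3: least squares.* By Step 2, for each $E\in\mathcal B$ the function $\Phi(E,\cdot)$ is minimized at

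$$x(E)=(A_E^TA_E)^{-1}A_E^T(g;q),$$

which depends continuously on $E$. The continuous function $\Phi(E,x(E))$ has a minimizer $E^*$ on the compact ball $\mathcal B$, and $(E^*,x(E^*))$ minimizes $\Phi$. □

**Remark 3.2.** The proof gives condition (3.1) a direct meaning. When $\mu$ is finite, it is the least value of $\|E\|^2$ for which $A_E$ loses column rank. Indeed, the inequality in Step 2 excludes $\|E\|^2<\mu$. Conversely, take a nonzero $d\in\mathrm{Null}(P)$ with $\|Fd\|^2=\mu\|Cd\|^2$. Then $E=-Fd\,(Cd)^T/\|Cd\|^2$ satisfies $\|E\|^2=\mu$ and $A_Ed=0$. So (3.1) ensures that, apart from the unavoidable cost $\rho$, making the system consistent is cheaper than making its matrix rank deficient.

## 4. Existence of a minimizer for a general $D$

For a general $D$, eliminating $E$ from (1.1) produces a sum of fractions with different denominators, and the existence theorem of [4] does not cover this case. Eliminating $x$ avoids the difficulty.

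Let $D\ne0$ have largest singular value $\sigma$ and Moore–Penrose inverse $D^\dagger$. Let $Q=I-DD^\dagger$, and set

$$F=D^\dagger A,\qquad g=D^\dagger b,\qquad P=QA,\qquad q=Qb.\tag{4.1}$$

**Theorem 4.1.** *Let $D\neq0$, and suppose that the data (4.1) satisfy $\mathrm{Null}(C)\cap\mathrm{Null}(P)=\{0\}$. Define $N,x_0,M_1,M_2,\lambda,\mu$ from these data as in Theorem 3.1, with the last diagonal entry of $M_2$ replaced by $\sigma^{-2}+\|Cx_0\|^2$. If $\lambda<\mu$, then the minimum in (1.1) is attained.*

**Proof.** Problem (1.1) is the minimization of $\Psi(E,x)=\|E\|^2+\|(A+DEC)x-b\|^2$. Let $\rho$ and $\mathcal B$ be as before. The residual is the orthogonal sum of $D((F+EC)x-g)$ and $Px-q$, so

$$\|E\|^2+\rho\;\le\;\Psi(E,x)\;\le\;\|E\|^2+\sigma^2\|(F+EC)x-g\|^2+\|Px-q\|^2.\tag{4.2}$$

As in Step 1, there is a point $x_1\in x_0+\mathrm{Null}(P)$ with $\|Fx_1-g\|^2=\lambda(\sigma^{-2}+\|Cx_1\|^2)$. Apply Lemma 2.1 with $r=\sigma(Fx_1-g)$ and $c=\sigma Cx_1$. It shows that, at $x=x_1$, the right-hand side of (4.2) equals $\lambda+\rho$ for some $E$. By the left-hand inequality, we may again restrict $E$ to $\mathcal B$.

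Suppose that $(A+DEC)x=0$ with $x\ne0$. Multiplying by $Q$ gives $Px=0$, and hence $Cx\neq0$. Multiplying by $D^\dagger$ gives $Fx=-D^\dagger D\,ECx$. Since $D^\dagger D$ is an orthogonal projection,

$$\mu\|Cx\|^2\le\|Fx\|^2\le\|E\|^2\|Cx\|^2,$$

so $E\notin\mathcal B$. Thus $A+DEC$ has full column rank on $\mathcal B$. Step 3, with $A+DEC$ and $b$ in place of $A_E$ and $(g;q)$, now gives a minimizer of $\Psi$. □

**Remark 4.1.** For $D=(I_k;0)$ we have $\sigma=1$, and the assumptions of Theorem 4.1 are those of Theorem 3.1, applied to the first $k$ and the last $m-k$ rows of $(A,b)$.

## References

[1] G.H. Golub, C.F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17 (6) (1980) 883–893.

[2] S. Van Huffel, J. Vandewalle, The Total Least Squares Problem: Computational Aspects and Analysis, SIAM, Philadelphia, PA, 1991.

[3] S. Van Huffel, H. Zha, The restricted total least squares problem: formulation, algorithm, and properties, SIAM J. Matrix Anal. Appl. 12 (2) (1991) 292–309.

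[4] A. Beck, The matrix-restricted total least-squares problem, Signal Process. 87 (2007) 2303–2312.

[5] A. Beck, A. Ben-Tal, On the solution of the Tikhonov regularization of the total least squares problem, SIAM J. Optim. 17 (1) (2006) 98–118.

[6] V.-B. Nguyen, T.N. Nguyen, Solving the Tikhonov regularization of the total least squares problem by matrix simultaneous diagonalization via congruence, arXiv:2610.22880, 2026.

[7] Y. Xia, L. Wang, M. Yang, A fast algorithm for globally solving Tikhonov regularized total least squares problem, arXiv:1810.11972, 2018.

[8] M. Contino, G. Fongi, A. Maestripieri, S. Muro, Total least squares problems on infinite dimensional spaces, arXiv:2011.09498, 2020.

[9] G.H. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (2) (1973) 413–432.
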